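# On Stability Region, Memory, and Delay of Pick-and-Compare Scheduling: An Exact Tradeoff for Markov ON/OFF Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A pick-and-compare scheduler calls a randomized algorithm once per slot and transmits on the returned schedule or on a stored one. With probability at least $\delta$, the returned schedule has at least $1-\zeta$ times the maximum weight. For $N$ independent ON/OFF links that change state with probability $r$, Lotfinezhad, Liang, and Sousa guaranteed with linear memory a fraction of the capacity region that vanishes as $\delta/r\to0$. We compare schedules by a discounted forecast of their rates, using $\delta$ and the channel statistics. One stored schedule then guarantees the fraction $(1-\zeta)\frac{\delta+r(1-\delta)}{\delta+2r(1-\delta)}$, which always exceeds $(1-\zeta)/2$. For $r\le1/2$ and bounded arrivals, the backlog bound is linear in $1/\delta+1/r$. The stability theorem extends to uniformly ergodic channels. For independent, identical, nonnegatively correlated Markov ON/OFF links, we then determine the best worst-case fraction attainable with $2^{RN+o(N)}$ stored schedules, for every $R\ge0$, as $N\to\infty$. It is given by a rate-distortion function. In particular, among policies that use only schedules returned by the algorithm, one stored schedule has the same asymptotic guarantee as any subexponential number.**

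## I. INTRODUCTION

Maximum-weight scheduling stabilizes a wireless network throughout the interior of its capacity region [2], [3], but it solves a possibly NP-hard problem in every slot. For static channels, Tassiulas [4] showed that it suffices to draw one random candidate per slot and compare it with the previous schedule. For fading channels, the same idea is throughput optimal if one schedule is stored for each channel state [5]. That table is exponential in the number of links $N$.

Lotfinezhad, Liang, and Sousa [1] analyzed a policy, LM-RSP, that stores a single schedule. Their main theorem gives a stability region $\theta_{LM}\Gamma$, where $\Gamma$ is the capacity region. Suppose the candidate is within a factor $1-\zeta$ of optimal with probability at least $\delta$, and the links are independent ON/OFF chains that change state with probability $r$. As the two tuning parameters of LM-RSP tend to zero, their explicit guarantee tends to

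$$(1-\zeta)\frac{\delta}{\delta+r(1-\delta)}. \tag{1}$$

Their delay bound scales as $\delta^{-5}r^{-2}$, and they give no converse. This leaves three questions:

- *Is the collapse of (1) for $\delta\ll r$ caused by the small memory or by the comparison rule?*
- *What is the largest fraction of $\Gamma$ that a given number of stored schedules can guarantee?*
- *How must delay grow as the channel slows down?*

*First*, we show that the comparison rule is responsible. Our forecast-based policy, F-RSP, keeps the schedule with the larger discounted future weight. Theorem 1 gives its stability region for uniformly ergodic channels, without the continuity assumption that [1] places on the algorithm. Under that assumption, a variant with two stored schedules also stabilizes $\theta_{LM}\Gamma$. For the ON/OFF model above, F-RSP replaces (1) with

$$(1-\zeta)\frac{\delta+r(1-\delta)}{\delta+2r(1-\delta)}. \tag{2}$$

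Unlike LM-RSP, the policy uses $\delta$ and the channel statistics.

*Second*, Theorem 2 gives the exact worst-case tradeoff between throughput and the number of stored schedules, for large networks of independent, identical, nonnegatively correlated Markov ON/OFF links. The converse applies to every policy that calls the algorithm once per slot and uses only schedules that the algorithm has returned. For $r\le1/2$, it shows that (2) cannot be improved with $2^{o(N)}$ stored schedules. It also shows that, if $\zeta=0$ and $\delta<1$, guaranteeing throughput optimality takes $2^{N-o(N)}$ of them.

*Third*, Theorem 3 bounds the backlog of F-RSP on Markov channels. For the ON/OFF model with $r\le1/2$ and bounded arrivals, at relative distance $\epsilon$ from the boundary of the guaranteed region, the bound is $\mathcal O(N^2(\delta^{-1}+r^{-1})/\epsilon)$. No policy has a better order in $r$.

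Section II reviews related work. Sections III and IV describe the model and the policies. Sections V and VI state the results on stability and delay, Section VII discusses them together, and Section VIII concludes. The theorems are proved in the appendices.

## II. RELATED WORK

The closest work is [1], whose model we adopt. In [6], the same authors tune the running time of the algorithm against channel variation, whereas we fix the algorithm and vary the memory. Tradeoffs among throughput, delay, and complexity are studied in [7], and a general oracle framework for static constraints is given in [8].

Yun, Shin, and Yi [9] study CSMA over Markov channels. They prove throughput optimality when backoff rates are unrestricted. With limited backoff rates, they show that channel-aware CSMA still achieves the region of channel-unaware CSMA. Thus the idea that a slow scheduler can fall back on mean rates is known. For symmetric ON/OFF links it corresponds to the fraction $1/2$. For $0<\delta<1$, the value (2) is strictly larger than both (1) and $(1-\zeta)/2$.

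Greedy schedulers for fading channels [10] construct schedules from the interference graph, and some randomized schedulers merge two schedules into a third [11]. Such policies use the structure of the network and lie outside our converse.

Neely [12] obtained delay bounds independent of $N$ for max-weight scheduling of an ON/OFF downlink. Markov dynamics are treated by a multi-slot drift in [13]. We use a one-slot drift with the standard Poisson-equation correction [14, Ch. 17].

Theorem 2 borrows two ideas from information theory: the rate-distortion converse [15] and Wyner's soft-covering lemma [16], [17]. The policy that attains the tradeoff restricts the table of [5] to a random codebook. We are not aware of an earlier characterization of this tradeoff.

## III. SYSTEM MODEL

### A. Queueing

There are $N$ one-hop flows, each with its own link and queue. In slot $t$ the channel state is $s_t\in\mathcal S$ and the schedule is $I_t\in\mathcal I$, where both sets are finite. The rate vector is $D_t=D(s_t,I_t)$, with integer entries in $[0,D_{max}]$. Arrival vectors $A_t$ are i.i.d., with mean $a$ and finite second moments. From a fixed $X_0$, the queues evolve as

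$$X_{t+1}=X_t+A_t-Z_t,\qquad Z_t=\min(X_t,D_t).$$

Vector minima and inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. The network is *stable* if $\limsup_T\frac1T\sum_{t<T}\mathbb E\|X_t\|<\infty$.

The channel, the arrivals, and the random seeds of the scheduler are mutually independent, and fresh seeds are used in each slot. Let $\mathcal F_t$ be the history up to and including $X_t$ and $s_t$. Let $\mathcal F_t^+$ also include the seeds and decisions of slot $t$.

### B. Channel State Process

The channel is stationary with law $\pi$. It is also uniformly ergodic, in the sense that, uniformly over $t$ and the history,

$$\sum_{s}\Big|\pi(s)-\frac1K\sum_{k=0}^{K-1}\mathbb P(s_{t+k}=s\mid\mathcal F_t)\Big|\to0\qquad(K\to\infty). \tag{3}$$

Here and in (8) below, we condition on the whole past where [1] conditions on the current system state. For Markov channels the two conventions agree.

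The capacity region is $\Gamma=\sum_s\pi(s)\,\mathrm{conv}\{D(s,I):I\in\mathcal I\}$ [3]. We say that $a$ is *strictly inside* $\theta\Gamma$ if $a\in\theta'\Gamma$ for some $0\le\theta'<\theta$. For $X\in\mathbb R_+^N$, put

$$W(X,s)=\max_I X\cdot D(s,I),\qquad \Upsilon(X)=\sum_s\pi(s)W(X,s).$$

As in [1], assume that $\nu=\min_l\sum_s\pi(s)\max_I D_l(s,I)$ is positive. Then

$$\Upsilon(X)\ge\frac{\nu}{\sqrt N}\|X\|,\qquad \Upsilon(X)\ge X\cdot b\quad\text{for all }b\in\Gamma. \tag{4}$$

An *ON/OFF network* has $\mathcal S=\{0,1\}^N$, an arbitrary nonempty $\mathcal I\subset\{0,\dots,D_{max}\}^N$, and $D_l(s,I)=s_lI_l$. This includes the node-exclusive and multi-hop interference models of [1, Corollary 3].

Fix $p\in(0,1)$. For $c\in[0,1]$, let $Q_c$ be the binary kernel that copies its input with probability $c$ and otherwise outputs a fresh Bernoulli$(p)$ bit. Write

$$f(c)=Q_c(1,1)=p+(1-p)c.$$

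In a *$(p,\lambda)$ channel*, with $0\le\lambda<1$, the links are independent Markov chains with kernel $Q_\lambda$. Their $k$-step kernel is $Q_{\lambda^k}$, where $0^0=1$. The Markov model of [1] with $r\le1/2$ is the case $p=1/2$, $\lambda=1-2r$.

## IV. SCHEDULING POLICIES

### A. The Randomized Algorithm

Fix $0\le\zeta<1$ and $0<\delta\le1$. A schedule $I$ is *good* for $(X,s)$ if $X\cdot D(s,I)\ge(1-\zeta)W(X,s)$. The scheduler has access to an algorithm $\mathcal A$, which is always assumed to have the following property.

**Property 1.** *When called with $(X,s)$, the algorithm returns a schedule that is good for $(X,s)$ with probability at least $\delta$, conditionally on the past.*

Let $J_t$ be the candidate returned in slot $t$. By thinning with an auxiliary seed, we obtain indicators $B_t$ such that $\mathbb P(B_t=1\mid\mathcal F_t)=\delta$ and $J_t$ is good whenever $B_t=1$. Given $\mathcal F_t$, the variables $B_t,B_{t+1},\dots$ are i.i.d. and independent of the channel path. Our policies do not observe them.

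The next property is assumed in [1]. We use it only to recover the region of LM-RSP.

**Property 2.** *The law of the candidate depends only on $(X,s)$. For each $C$, the total variation distance between its laws at $(X,s)$ and $(X',s)$ tends to zero as $\|X\|\to\infty$, uniformly over $\|X'-X\|<C$.*

Property 2 is restrictive. Take $q$ mutually interfering ON/OFF links. Let link 1 be OFF with a very long queue, let the others be ON, and let exactly one of them hold a packet. Property 1 requires that link to be returned with probability at least $\delta$. Property 2 makes the output law asymptotically independent of which link it is. Together they force $\delta\le1/(q-1)$.

### B. Operation of the Policies

An *$M$-register policy* starts with no stored schedules. In each slot it calls $\mathcal A$ once, with arguments of its choice. It transmits on the candidate or on a stored schedule, and then retains at most $M$ of these schedules. Its choices may be randomized and may depend on the whole history. The policies below always call $\mathcal A$ with $(X_t,s_t)$, and an empty register always accepts the candidate offered to it.

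**LM-RSP** [1] has one register and parameters $\alpha>0$ and $0<\rho<1$. Let $u$ and $v$ be the weights $X_t\cdot D(s_t,\cdot)$ of the candidate and of the stored schedule. Put $\varphi=(u-v)/(\max(u,v)+\alpha\|X_t\|)$, with $\varphi=0$ if $X_t=0$. The candidate is accepted with probability $\frac12+\frac{\varphi}{2\rho}$, truncated to $[0,1]$. The smaller weight can be selected only if $|\varphi|<\rho$, so the selected weight is at least

$$(1-\rho)\max(u,v)-\rho\alpha\|X_t\|. \tag{5}$$

**F-RSP.** A *forecast* is a function $G:\mathcal S\times\mathcal I\to[0,D_{max}]^N$ such that, for all $t$ and $I$,

$$G(s_t,I)\le\delta D(s_t,I)+(1-\delta)\,\mathbb E[G(s_{t+1},I)\mid\mathcal F_t]. \tag{6}$$

The function $\delta D$ is always a forecast. For a Markov channel, equality in (6) holds for

$$G(s,I)=\sum_{k\ge0}\delta(1-\delta)^k\,\mathbb E[D(s_k,I)\mid s_0=s].$$

The discount matches the waiting time for the next good candidate. F-RSP has one register $H_t$. It lets $H_t$ be a maximizer of $X_t\cdot G(s_t,I)$ over $I\in\{H_{t-1},J_t\}$ and transmits on $H_t$.

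**F-RSP$^+$** has two registers, fed by the same candidate. One follows the F-RSP rule and the other the LM-RSP rule. After both updates, the policy transmits on the register with the larger current weight.

**C-RSP**, the codebook policy, is defined for $(p,\lambda)$ channels and has integer parameters $M',L,K_1,K$. Time is divided into frames of $K$ slots.

- At the start of a frame, draw independent codewords $y^1,\dots,y^{M'}$ from $\pi$, and empty the table registers $H^1,\dots,H^{M'}$.
- During the first $K_1$ slots of the frame, whenever $s_t=y^j$, keep in $H^j$ whichever of its content and $J_t$ has the larger current weight. Then freeze the table.
- Store the last $L$ candidates as well. In each slot, transmit on the available schedule with the largest current weight.

### C. Complexity of the Policies

F-RSP evaluates $G$ twice per slot. Suppose each $D_l$ depends only on $(s_l,I_l)$ and the links are independent Markov chains, all with bounded alphabets. Then the discounted forecast is computed link by link, so storage and work outside $\mathcal A$ are linear in $N$. The same holds in Corollary 1 below. For an unstructured channel, a good forecast may be expensive to represent.

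C-RSP uses $M'+L$ registers, an $N$-bit codeword for each table entry, and a slot counter.

## V. STABILITY REGION

### A. Key Definitions

For a forecast $G$, let

$$g(X,s)=\min\{X\cdot G(s,I):I\text{ is good for }(X,s)\},\qquad \theta_G=\inf_{X\in\mathbb R_+^N\setminus\{0\}}\frac{\sum_s\pi(s)g(X,s)}{\Upsilon(X)}. \tag{7}$$

If $G\ge\gamma D$, then $g\ge(1-\zeta)\gamma W$, and hence $\theta_G\ge(1-\zeta)\gamma$.

We next recall the constant of [1]. Run LM-RSP from slot $t$ with its queue input frozen at an integer vector $X\ne0$. Let $\hat I_{t+k}$ be its schedules, and put $w_k=X\cdot D(s_{t+k},\hat I_{t+k})$ and $w_k'=X\cdot D(s_{t+k+1},\hat I_{t+k})$. With expectations conditional on the past and on $\hat I_t$, let

$$\Phi^K=\frac{\sum_{k=0}^{K-1}\mathbb Ew_k}{K\Upsilon(X)},\qquad \Psi^K=\frac{\sum_{k=0}^{K-2}\mathbb E[w_k-(1-\rho)w'_k]}{K\Upsilon(X)},$$

$$\theta_{LM}=\liminf_{K\to\infty}\,\inf\,\max\Big((1-\rho)(1-\zeta)-\frac{1-\delta}{\delta}\Psi^K-\frac{\sqrt N\rho\alpha}{\delta\nu},\ \Phi^K\Big). \tag{8}$$

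The infimum is over $t$, $X$, $\hat I_t$, and the past.

Finally, consider a $(p,\lambda)$ channel, and let $h$ be the binary entropy in bits. The mutual information across $Q_c$ with a Bernoulli$(p)$ input is

$$m(c)=h(p)-p\,h(f(c))-(1-p)\,h((1-c)p).$$

This function is continuous and convex, and it vanishes only at $c=0$. It therefore increases strictly from $0$ to $h(p)$. For $R\ge0$, let $c_R$ solve $m(c_R)=\min(R,h(p))$, and define

$$\Theta(c)=\sum_{k\ge0}\delta(1-\delta)^kf\big(\max(\lambda^k,c)\big),\qquad \theta^*(R)=(1-\zeta)\,\Theta(c_R). \tag{9}$$

### B. Theorems on Stability Region

**Theorem 1.** *Assume (3) and Property 1, and let $G$ be a forecast.*

(a) *F-RSP is stable for every $a$ strictly inside $\theta_G\Gamma$.*

(b) *If Property 2 also holds, F-RSP$^+$ is stable for every $a$ strictly inside $\max(\theta_G,\theta_{LM})\Gamma$.*

**Theorem 2.** *Fix $p,\lambda,\zeta,\delta$, and let $M_N\ge1$ be integers with $\frac1N\log_2M_N\to R\in[0,\infty)$. For every $\eta>0$ and all sufficiently large $N$, the following hold for the $N$-link $(p,\lambda)$ channel.*

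(a) *There is an $M_N$-register policy that, on every ON/OFF network and with every algorithm satisfying Property 1, is stable for every $a$ strictly inside $(\theta^*(R)-\eta)\Gamma$.*

(b) *There are an ON/OFF network, an algorithm satisfying Property 1, and a vector $a\in(\theta^*(R)+\eta)\Gamma$ for which the expected total backlog grows linearly under every $M_N$-register policy. This holds even if the policy knows the network, the algorithm, and $a$.*

(c) *If $R=0$, F-RSP attains $\theta^*(0)$ with one register, for every $N$ and without the loss $\eta$. In this case the network in (b) can be chosen with unit rates and node-exclusive interference.*

*Proof.* Both theorems are proved in Appendix A. $\square$

### C. Insights into the Regions

*1) Insights for Linear Memory:* The next corollary allows dependent and non-Markov links.

**Corollary 1.** *Consider an ON/OFF network satisfying (3). Suppose that, for constants $p_l\in(0,1)$ and $\lambda_l\in(-1,1)$,*

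$$\mathbb P(s_{t+1,l}=1\mid\mathcal F_t)\ge\lambda_ls_{t,l}+(1-\lambda_l)p_l.$$

*Put $\kappa_l=\delta/(1-(1-\delta)\lambda_l)$ and $\gamma=\min_l\,(p_l+(1-p_l)\kappa_l)$. Then*

$$G_l(s,I)=I_l\,\big(\kappa_ls_l+(1-\kappa_l)p_l\big)$$

*is a forecast with $G\ge\gamma D$, and F-RSP is stable strictly inside $(1-\zeta)\gamma\Gamma$.*

*Proof.* Drop the index $l$, and note that $0<\kappa\le1$. The right side of (6) is at least

$$I\big[(\delta+(1-\delta)\kappa\lambda)s+(1-\delta)(1-\kappa\lambda)p\big]=I\big[\kappa s+(1-\kappa)p\big].$$

Checking $s=0$ and $s=1$ gives $G\ge\gamma D$. Now apply Theorem 1(a). $\square$

Taking $p_l=1/2$ and $\lambda_l=1-2r$ gives (2), for every $r\in(0,1)$. With $u=r(1-\delta)$, the ratio of (2) to (1) is $1+u^2/(\delta(\delta+2u))$. For $\zeta=0$ and small $\delta=r$, the guarantee rises from about $1/2$ to about $2/3$.

A sharper estimate of $\theta_{LM}$ could not have produced (2). Take two interfering unit-rate links with these channels. Let $\mathcal A$ return link 1 with probability $\delta\le1/2$ and link 2 otherwise. Both properties hold, with $\zeta=0$.

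Freeze the queues at $(x,0)$. If LM-RSP holds link 1 while it is ON, it switches to link 2 in the next slot with probability at least $r(1-\delta)/2$. In $K$ slots it switches back at most $\delta K$ times in expectation. The expected number of slots in which link 1 is held and ON is therefore at most $2(\delta K+1)/(r(1-\delta))$. Since $\Upsilon(X)=x/2$, Lemma 4 gives

$$\theta_{LM}\le\frac{4\delta}{r(1-\delta)},\qquad\text{whereas}\qquad\theta_G>\frac12.$$

*2) Insights for Larger Memory:* Formula (9) has a direct interpretation. The latest good candidate has a geometric age $k$, so it was computed for a state with correlation $\lambda^k$ to the present one. A table of $2^{RN}$ schedules can supply one that was computed for a state with correlation $c_R$. The scheduler obtains the better of the two.

For $p=1/2$ and $R\le1$, we have $f(c_R)=1-h^{-1}(1-R)$, where $h^{-1}$ takes values in $[0,1/2]$. This is one minus the distortion-rate function of a fair bit. In general, for $\delta<1$, we have $\Theta(c)=1$ only at $c=1$, which gives the following.

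**Corollary 2.** *In the setting of Theorem 2, let $\zeta=0$ and $\delta<1$. Register policies can guarantee a fraction of $\Gamma$ tending to one if and only if $R\ge h(p)$.*

For $p=1/2$, the full table of [5] thus has the best possible exponent.

## VI. DELAY PERFORMANCE

### A. Convergence Parameter $\tau$ and Uniform Rate $\mu$

Let the channel be a stationary irreducible Markov chain with kernel $P$. Let $\tau$ be the operator norm of $P(\mathrm{Id}-P)^{-1}$ on the mean-zero functions in $L^2(\pi)$.

Let $\mu$ be the largest number such that $\mu\mathbf 1\le b$ for some $b\in\Gamma$. Time-sharing among the links gives $\mu\ge\nu/N$.

### B. Theorem on Average Expected Queue-Lengths

**Theorem 3.** *For such a channel, assume Property 1, and let $G$ be a forecast with $G\ge\gamma D$, where $0<\gamma\le1$. Put $\theta_0=(1-\zeta)\gamma$. If $a\in(1-\epsilon)\theta_0\Gamma$ with $0<\epsilon<1$, then under F-RSP*

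$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[\mathbf 1\cdot X_t]\le\frac{\frac12\mathbb E\|A_0\|^2+D_{max}(\delta^{-1}+\tau)\,\mathbf 1\cdot a}{\epsilon\theta_0\mu}+\frac{N\tau D_{max}}2 .$$

*Proof.* See Appendix A. $\square$

### C. Specific Delay Bound for Markovian Channels

For a $(p,\lambda)$ channel, $P$ is self-adjoint. Its eigenvalues on mean-zero functions are $\lambda^j$, $1\le j\le N$. Hence $\tau=\lambda/(1-\lambda)$, whatever the value of $N$. If arrivals are bounded by $A_{max}$, then $\mathbb E\|A_0\|^2\le A_{max}\mathbf 1\cdot a$. Also $\mathbf 1\cdot a\le\theta_0ND_{max}$. These facts give the following.

**Corollary 3.** *Consider an ON/OFF network with independent symmetric links, $r\le1/2$, and bounded arrivals. With the forecast of Corollary 1 and $a\in(1-\epsilon)\theta_0\Gamma$, the average total backlog of F-RSP is*

$$\mathcal O\Big(\frac{N}{\epsilon\mu}\Big(\frac1\delta+\frac1r\Big)\Big),\qquad\text{and hence}\qquad\mathcal O\Big(\frac{N^2}{\epsilon\nu}\Big(\frac1\delta+\frac1r\Big)\Big).$$

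*The constants depend only on $A_{max}$ and $D_{max}$.*

By Little's law, dividing the bound of Theorem 3 by $\mathbf 1\cdot a$ bounds the average delay.

The order $1/r$ cannot be improved by any policy. For $j\ge2$, packets that reach link $l$ in slot $t-j$ are still present at time $t$ if the link is OFF in slots $t-j+1,\dots,t-1$. That event has probability $\frac12(1-r)^{j-2}$. Summing over $j$ gives $\liminf_t\mathbb EX_{t,l}\ge a_l/(2r)$.

## VII. JOINT THROUGHPUT-DELAY PERFORMANCE

Under additional assumptions, including $\rho>2\zeta$, the backlog bound of [1, Corollary 5] is

$$\mathcal O\Big(\frac{N^{4.5}\ln^2N}{\rho\alpha\delta^5\epsilon^3r^2}\Big)+\mathcal O\Big(\frac{N^5\|a\|\ln^2N}{\rho\alpha\delta^5\epsilon^4r^2}\Big),$$

where $\epsilon$ is the slack in the scaling factor. Approaching (1) requires $\rho,\alpha\to0$, which inflates this bound. F-RSP has no such parameters. It attains the larger fraction (2) together with the bound of Corollary 3.

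As an example, take $\zeta=0$, $\delta=0.01$, and $r=0.1$. Then (1) is about $0.092$ and (2) is about $0.524$. As $N\to\infty$, no polynomial number of registers improves the latter guarantee, while $2^{N/2}$ registers raise it above $0.88$. C-RSP pays for this gain with very long frames, and we claim no polynomial delay bound for it.

Theorem 2(b) is a worst-case statement over networks and over algorithms satisfying Property 1. Its algorithms need not satisfy Property 2. A particular network or algorithm may allow a larger fraction.

## VIII. CONCLUSION

Comparing schedules by a discounted forecast enlarges the stability region guaranteed with linear memory. On Markov ON/OFF links, it also gives a backlog bound of optimal order in the channel variation rate. For independent, identical, nonnegatively correlated links, we determined the asymptotic worst-case throughput of register policies at every memory exponent. The exact tradeoff for multi-state fading, and for policies that may combine stored schedules, remains open.

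## APPENDIX A
## PROOFS OF THEOREMS 1, 2, AND 3

The lemmas used here are in Appendix B. In the stability proofs, $O(1)$ denotes a quantity bounded independently of $t$ and of the history. The bound may depend on the network, the policy, the arrival law, and $K$. For fixed $K$,

$$\mathbb E\Big[\max_{0\le k\le K}\|X_{t+k}-X_t\|_1\,\Big|\,\mathcal F_t\Big]=O(1). \tag{10}$$

Thus replacing $X_{t+k}$ by $X_t$ in a weight changes its conditional expectation by $O(1)$. We write $\beta=(1-\delta)/\delta$ and $V_t=X_t\cdot G(s_t,H_{t-1})$, with $V_0=0$.

*Proof of part (a) of Theorem 1.* Fix $\eta>0$, and take $\tilde g$ from Lemma 3. Sum Lemma 2 over $K$ slots. The terms in $V$ telescope, and

$$V_t\ge0,\qquad \mathbb E[V_{t+K}\mid\mathcal F_t]\le\sqrt ND_{max}\|X_t\|+O(1).$$

Using Lemma 3 and (10), we obtain

$$\sum_{k<K}\mathbb E[X_t\cdot D(s_{t+k},H_{t+k})\mid\mathcal F_t]\ge\sum_{k<K}\mathbb E[\tilde g(X_t,s_{t+k})\mid\mathcal F_t]-\beta\sqrt ND_{max}\|X_t\|-O(1).$$

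By (3), (4), and Lemma 3, there is a $K$, independent of $t$ and of the history, for which the right side is at least

$$K(\theta_G-2\eta)\Upsilon(X_t)-O(1). \tag{11}$$

Since $\eta$ is arbitrary, Lemma 1 completes the proof. $\square$

*Proof of part (b) of Theorem 1.* The derivation of (11) does not depend on which schedule is transmitted. The transmitted weight is at least the weight of either register. By (10) and Lemma 1, F-RSP$^+$ is therefore stable strictly inside $\theta_G\Gamma$. It remains to prove the analogue of (11), with $\theta_{LM}$, for the second register.

By Lemma 4, we may fix $K$ such that $\Phi^K\ge\theta_{LM}-\eta$ for all initial conditions. Given $\mathcal F_t^+$, run a copy of the second register on the same channel path, with its queue input frozen at $X_t$. While the two registers agree, couple their candidates and their acceptance decisions maximally.

Fix $\eta'>0$. By (10), there is a $C$ such that $\max_{k\le K}\|X_{t+k}-X_t\|<C$ with conditional probability at least $1-\eta'$. Consider a slot in which the registers still agree and $\|X_{t+k}-X_t\|<C$. If $\|X_t\|$ is large enough, the following hold.

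- By Property 2, the candidates differ with probability at most $\eta'$.
- For equal candidates, the acceptance probabilities differ by at most $\eta'$. This is because the numerator and denominator of $\varphi$ are Lipschitz in $X$, the denominator is at least $\alpha\|X\|$, and $|\varphi|\le1$.

The registers thus agree throughout with probability at least $1-(2K+1)\eta'$. The expected total $X_t$-weight of the true register is then at least

$$K(\theta_{LM}-\eta)\Upsilon(X_t)-(2K+1)\eta'K\sqrt ND_{max}\|X_t\|.$$

For small $\eta'$, this is at least $K(\theta_{LM}-2\eta)\Upsilon(X_t)$, by (4). Bounded values of $\|X_t\|$ are covered by an $O(1)$ term. Lemma 1 now applies. $\square$

*Proof of part (a) of Theorem 2.* If $R=0$, then $c_R=0$. Since $f$ is affine,

$$\Theta(0)=f\Big(\frac{\delta}{1-(1-\delta)\lambda}\Big).$$

This is the constant $\gamma$ of Corollary 1. That corollary proves (a) for $R=0$, and also the first statement of (c).

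Now let $R>0$, and fix a small $\xi>0$. Choose $c\in(0,c_R)$ with $\Theta(c)\ge\Theta(c_R)-\xi$, and choose $R'\in(m(c),R)$. We use C-RSP with

$$M'=\lceil2^{NR'}\rceil,\qquad L=\min\{k:\lambda^k\le c\}.$$

For large $N$, we have $M'+L\le M_N$, and the expected distance in Lemma 5 is at most $\xi$. Fix such an $N$.

Consider a frame starting at $t_0$, and put $X=X_{t_0}$ and $t_1=t_0+K_1$. All expectations below are conditional on $\mathcal F_{t_0}$. Let $\mathcal E$ be the event that every channel state occurs in some slot $u\in[t_0,t_1)$ with $B_u=1$. All transition probabilities of the channel are positive. We can therefore choose the following in turn, uniformly over the history:

- $K_1$ such that $\mathbb P(\mathcal E)\ge1-\xi$;
- $K_2\ge L$ such that, for $u\ge t_1+K_2-L$, the law of $s_u$ given $\mathcal F_{t_1}$ is within $\xi$ of $\pi$ in total variation;
- $K$ such that $K_1+K_2\le\xi K$.

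These choices do not depend on the network, the algorithm, or the arrivals.

Using the best schedule for the all-ON state in every state shows that $\Upsilon(X)\ge pW(X,\mathbf 1)$. Hence

$$0\le X\cdot D(s,I)\le\Upsilon(X)/p\qquad\text{for all }s,I. \tag{12}$$

Fix a slot $t\ge t_1+K_2$ of the frame. Let $k_t$ be the least $k\in\{0,\dots,L-1\}$ with $B_{t-k}=1$, and put $k_t=L$ if there is none.

*Recent candidates.* Let $k<L$. Given $\mathcal F^+_{t-k}$, the later indicators are independent of the channel, and the conditional mean of $s_{t,l}$ is at least $f(\lambda^k)s_{t-k,l}$. With (10) and (12), this gives

$$\begin{aligned}\mathbb E[1_{\{k_t=k\}}X\cdot D(s_t,J_{t-k})]&\ge(1-\delta)^kf(\lambda^k)\,\mathbb E[B_{t-k}\,X\cdot D(s_{t-k},J_{t-k})]\\&\ge\delta(1-\delta)^kf(\lambda^k)(1-\zeta)\,\mathbb EW(X,s_{t-k})-O(1)\\&\ge\delta(1-\delta)^k\big[(1-\zeta)f(\lambda^k)-\xi/p\big]\Upsilon(X)-O(1).\end{aligned} \tag{13}$$

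*The table.* Let $\Delta$ be the maximum of $\|X_u-X\|_1$ over the frame. After a learning slot with $s_u=y^j$ and $B_u=1$, the entry $H^j$ satisfies

$$X\cdot D(y^j,H^j)\ge(1-\zeta)W(X,y^j)-2D_{max}\Delta.$$

Each later replacement lowers the left side by at most $2D_{max}\Delta$, and there are fewer than $K_1$ of them. Each $y^j$ has law $\pi$. Giving empty entries weight zero, and using $\mathbb P(\mathcal E)\ge1-\xi$, (10), and (12), we find for the frozen table that

$$\mathbb E\,\frac1{M'}\sum_jX\cdot D(y^j,H^j)\ge(1-\zeta-\xi/p)\Upsilon(X)-O(1).$$

Let $T(s)=\max_jX\cdot D(s,H^j)$, and let $\hat\pi$ be as in Lemma 5. Under $Q_c^{\otimes N}(y^j,\cdot)$, the mean of $s_l$ is at least $f(c)y^j_l$. So, for every codebook and every table,

$$\sum_s\hat\pi(s)T(s)\ge\frac{f(c)}{M'}\sum_jX\cdot D(y^j,H^j).$$

Both $T$ and $\hat\pi$ are determined by $\mathcal F_{t_1}$. The expected total variation distance between $\hat\pi$ and the law of $s_t$ given $\mathcal F_{t_1}$ is at most $2\xi$. The event $\{k_t=L\}$ has probability $(1-\delta)^L$ and is independent of $(\mathcal F_{t_1},s_t)$. Therefore

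$$\mathbb E[1_{\{k_t=L\}}T(s_t)]\ge(1-\delta)^L\big[(1-\zeta)f(c)-3\xi/p\big]\Upsilon(X)-O(1). \tag{14}$$

*Combining the bounds.* The policy transmits on the best available schedule. Adding (13) over $k<L$ to (14), and using (10) and the definition of $L$, gives

$$\mathbb E[X\cdot D_t]\ge\big[(1-\zeta)\Theta(c)-3\xi/p\big]\Upsilon(X)-O(1).$$

This holds in at least a fraction $1-\xi$ of the slots of the frame, and the other slots have nonnegative weight. Lemma 1 applies with $\theta'=\theta^*(R)-2\xi-3\xi/p$. Taking $\xi$ small proves (a). $\square$

*Proof of parts (b) and (c) of Theorem 2.* We identify a channel state with its set of ON links. All $o(N)$ terms are uniform over policies and slots.

*Step 1: a bound on service.* Suppose that $\mathcal A$ tosses an independent coin $B_t$ of bias $\delta$. If $B_t=1$ it returns a schedule supported on at most $\bar n$ links, and otherwise it returns the empty schedule. Suppose also that every list $\mathcal L$ of at most $M_N$ sets of size at most $\bar n$ satisfies

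$$\mathbb E_{s\sim\pi}\max_{S\in\mathcal L}|S\cap s|\le\bar nf(c)+o(N). \tag{15}$$

Put $L=\lceil N^{1/4}\rceil$. We claim that in every slot $t\ge L$, the expected number of scheduled ON links is at most

$$\bar n\,\Theta(c)+o(N). \tag{16}$$

A schedule available in slot $t$ was either stored at the end of slot $t-L$ or is one of the candidates $J_{t-k}$, $0\le k<L$. Let $Y$ be the largest overlap with $s_t$ among schedules of the first kind, and let $Y_k$ be the overlap of $J_{t-k}$ with $s_t$.

We use a consequence of the Efron–Stein inequality [18, Ch. 3]: a function of $N$ independent bits that changes by at most one when a bit is flipped has variance at most $N/4$.

Given $\mathcal F^+_{t-k}$, the bits of $s_t$ are independent, and each is ON with probability at most $f(\lambda^k)$. Hence

$$\mathbb E\big(Y_k-B_{t-k}\,\bar nf(\lambda^k)\big)^+\le\sqrt N/2.$$

Given $\mathcal F^+_{t-L}$, the stored list is fixed. The state $s_t$ can then be coupled to a state of law $\pi$ at expected Hamming distance at most $N\lambda^L$. By (15) and the variance bound,

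$$\mathbb E\big(Y-\bar nf(c)\big)^+\le N\lambda^L+\sqrt N/2+o(N).$$

These $L+1$ errors sum to $o(N)$. Consequently,

$$\mathbb E\max(Y,Y_0,\dots,Y_{L-1})\le\bar n\,\mathbb E\max\Big(f(c),\ \max_{k<L}B_{t-k}f(\lambda^k)\Big)+o(N).$$

Since $f(\lambda^k)$ is nonincreasing in $k$, the last expectation equals

$$\sum_{k<L}\delta(1-\delta)^kf(\max(\lambda^k,c))+(1-\delta)^Lf(c)\le\Theta(c).$$

This proves (16).

*Step 2: the network for (b).* Let $n=\lfloor pN\rfloor$. Fix a positive integer $d$, and put $d'=\lceil(1-\zeta)d\rceil$. A schedule activates any set of at most $n$ links, either all at rate $d$ or all at rate $d'$.

When its coin succeeds, $\mathcal A$ selects the $n$ ON links with the longest queues, or all ON links if there are fewer. It returns them at rate $d'$. This schedule has weight $(d'/d)W(X,s)$, so Property 1 holds.

If $R<h(p)$, choose $c\in(c_R,1)$. Lemma 6 then gives (15) with $\bar n=pN$. If $R\ge h(p)$, take $c=1$, for which (15) is trivial. By (16), the expected total service in each slot $t\ge L$ is at most $d'pN\Theta(c)+o(N)$.

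On the other hand, always serving as many ON links as possible at rate $d$ gives a vector $b\in\Gamma$ with

$$\mathbf 1\cdot b=d\,\mathbb E\min(n,|s|)\ge d(n-\sqrt N/2).$$

The ratio of the service bound to $\mathbf 1\cdot b$ is at most $(d'/d)\Theta(c)+o(1)$. Take $d$ large, $c$ close to $c_R$, and then $N$ large. The ratio is then below $\theta^*(R)+\eta/2$. For $a=(\theta^*(R)+\eta)b$, the expected total backlog increases by at least $\frac\eta2\mathbf 1\cdot b$ in every slot $t\ge L$. This proves (b).

*Step 3: the network for (c).* Let $R=0$, and fix an integer $q$. Arrange the links in $n=\lfloor N/q\rfloor$ disjoint stars with at least $q$ links each. Use unit rates and node-exclusive interference.

When its coin succeeds, $\mathcal A$ returns the $\bar n=\lceil(1-\zeta)n\rceil$ heaviest links of a maximum-weight matching, or the whole matching if it is smaller. A matching has at most $n$ links, so Property 1 holds.

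By Hoeffding's lemma, each $|S\cap s|-p|S|$ is sub-Gaussian with variance factor $N/4$. The expected maximum of $M_N$ such variables is at most $\sqrt{N\ln(M_N)/2}=o(N)$ [18, Ch. 2]. Thus (15) holds with $c=0$.

Serving one ON link in every star that has one gives $b\in\Gamma$ with $\mathbf 1\cdot b\ge n(1-(1-p)^q)$. By (16), the ratio of expected service to $\mathbf 1\cdot b$ is at most

$$\frac{\theta^*(0)}{1-(1-p)^q}+o(1).$$

Take $q$ large, and conclude as in Step 2. $\square$

*Proof of Theorem 3.* Put $\bar b=a/\theta_0+\epsilon\mu\mathbf 1$. By convexity, $\bar b$ is dominated by a point of $\Gamma$. Write that point as an average over channel states, and scale its coordinates down. This yields vectors $b(s)\in[0,D_{max}]^N$ with mean $\bar b$ such that $X\cdot b(s)\le W(X,s)$ for all $X\ge0$. Therefore

$$g(X,s)\ge\theta_0\,X\cdot b(s). \tag{17}$$

Let $\psi$ be the mean-zero solution of $\psi-P\psi=b(\cdot)-\bar b$. The variance of $b_l(s)$ is at most $D_{max}\bar b_l$, so

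$$\|P\psi_l\|_{L^2(\pi)}\le\tau\sqrt{D_{max}\bar b_l}.$$

The Markov property gives $\mathbb E[X_{t+1}\cdot\psi(s_{t+1})]=\mathbb E[X_{t+1}\cdot P\psi(s_t)]$. Independence and stationarity give $\mathbb E[A_t\cdot P\psi(s_t)]=0$. Since $X_t=X_{t+1}-A_t+Z_t$, it follows that

$$\mathbb E[X_t\cdot(b(s_t)-\bar b)]=\mathbb E[X_t\cdot\psi(s_t)-X_{t+1}\cdot\psi(s_{t+1})]-\mathbb E[Z_t\cdot P\psi(s_t)]. \tag{18}$$

By the Cauchy–Schwarz inequality, $Z_{t,l}^2\le D_{max}Z_{t,l}$, and $\theta_0\le1$,

$$\theta_0\,\mathbb E[Z_t\cdot P\psi(s_t)]\le\tau D_{max}\sum_l\sqrt{\theta_0\bar b_l\,\mathbb EZ_{t,l}}\le\frac{\tau D_{max}}2\,\mathbf 1\cdot(\theta_0\bar b+\mathbb EZ_t). \tag{19}$$

In each coordinate, $X(D-Z)=Z(D-Z)$ and $(A-Z)^2\le A^2+Z^2$. Hence

$$\tfrac12\|X_{t+1}\|^2-\tfrac12\|X_t\|^2\le X_t\cdot(A_t-D_t)+\tfrac12\|A_t\|^2+D_{max}\mathbf 1\cdot Z_t. \tag{20}$$

Consider the Lyapunov function

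$$\Lambda_t=\tfrac12\|X_t\|^2-\beta V_t-\theta_0X_t\cdot\psi(s_t).$$

It is bounded below, because the last two terms grow at most linearly in $X_t$. Combining Lemma 2 with (17)–(20), and using $1+\beta=1/\delta$, we obtain

$$\begin{aligned}\mathbb E[\Lambda_{t+1}-\Lambda_t]\le{}&-\epsilon\theta_0\mu\,\mathbb E[\mathbf 1\cdot X_t]+\tfrac12\mathbb E\|A_0\|^2+D_{max}\Big(\frac1\delta+\frac\tau2\Big)\mathbb E[\mathbf 1\cdot Z_t]\\&+\frac{\tau D_{max}}2\big(\mathbf 1\cdot a+N\epsilon\theta_0\mu\big).\end{aligned}$$

Departures cannot exceed the initial backlog plus the arrivals, so $\sum_{t<T}\mathbb E[\mathbf 1\cdot Z_t]\le\mathbf 1\cdot X_0+T\,\mathbf 1\cdot a$. Sum over $t<T$, divide by $T\epsilon\theta_0\mu$, and let $T\to\infty$. $\square$

## APPENDIX B
## LEMMAS

**Lemma 1.** *Suppose that, for some $K$ and every multiple $t$ of $K$,*

$$\sum_{k<K}\mathbb E[X_t\cdot D_{t+k}\mid\mathcal F_t]\ge K\theta'\Upsilon(X_t)-O(1).$$

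*Then the network is stable for every $a$ strictly inside $\theta'\Gamma$.*

*Proof.* This is the usual multi-slot drift argument [3]. Let $a\in\theta''\Gamma$ with $0\le\theta''<\theta'$. We have

$$X_{t+K}\le\Big(X_t-\sum_{k<K}D_{t+k}\Big)^++\sum_{k<K}A_{t+k}.$$

Squaring and using (4) gives

$$\mathbb E[\|X_{t+K}\|^2-\|X_t\|^2\mid\mathcal F_t]\le-2K(\theta'-\theta'')\frac{\nu}{\sqrt N}\|X_t\|+O(1).$$

Summing over multiples of $K$ bounds the average of $\mathbb E\|X_t\|$ along those times. Equation (10) extends the bound to all times. $\square$

**Lemma 2.** *If $H_t$ follows the F-RSP rule, then, whichever schedule is transmitted,*

$$\mathbb E[X_t\cdot D(s_t,H_t)\mid\mathcal F_t]\ge g(X_t,s_t)+\beta\,\mathbb E[V_t-V_{t+1}-D_{max}\mathbf 1\cdot Z_t\mid\mathcal F_t].$$

*Proof.* The rule gives $X_t\cdot G(s_t,H_t)\ge B_t\,g(X_t,s_t)+(1-B_t)V_t$. Thus

$$\mathbb E[X_t\cdot G(s_t,H_t)\mid\mathcal F_t]\ge\delta g(X_t,s_t)+(1-\delta)V_t.$$

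The law of $s_{t+1}$ is the same given $\mathcal F_t^+$ as given $\mathcal F_t$. We may therefore apply (6) with $I=H_t$:

$$X_t\cdot G(s_t,H_t)\le\delta X_t\cdot D(s_t,H_t)+(1-\delta)\,\mathbb E[X_t\cdot G(s_{t+1},H_t)\mid\mathcal F_t^+].$$

Finally, $X_t\le X_{t+1}+Z_t$ implies $X_t\cdot G(s_{t+1},H_t)\le V_{t+1}+D_{max}\mathbf 1\cdot Z_t$. Combine the three inequalities and divide by $\delta$. $\square$

**Lemma 3.** *For every $\eta>0$, there are a constant $C$ and a function $\tilde g$ with $0\le\tilde g(X,s)\le\sqrt ND_{max}\|X\|$ such that, for all $X,X'\in\mathbb R_+^N$ and all $s$,*

$$\sum_s\pi(s)\tilde g(X,s)\ge(\theta_G-\eta)\Upsilon(X),\qquad g(X',s)\ge\tilde g(X,s)-C\|X'-X\|.$$

*Proof.* The function $g(\cdot,s)$ is homogeneous of degree one. It is lower semicontinuous, because $\mathcal I$ is finite and each schedule is good on a closed set of vectors $X$. For $\sigma>0$, put

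$$g_\sigma(X,s)=\inf\{g(X',s):X'\ge0,\ \|X'-X\|\le\sigma\|X\|\}.$$

Suppose the first inequality fails for $\tilde g=g_{1/j}$, for every $j$. Then there are unit vectors $X^j$, and vectors $X^{j,s}$ within $1/j$ of them, such that

$$\sum_s\pi(s)g(X^{j,s},s)<(\theta_G-\eta)\Upsilon(X^j).$$

Along a subsequence, $X^j$ converges to a unit vector $X$. Lower semicontinuity gives $\sum_s\pi(s)g(X,s)\le(\theta_G-\eta)\Upsilon(X)$, which contradicts (7).

So the first inequality holds for some $\tilde g=g_\sigma$. The second holds by definition if $\|X'-X\|\le\sigma\|X\|$. Otherwise its right side is nonpositive for $C=\sqrt ND_{max}/\sigma$. $\square$

**Lemma 4.** $\theta_{LM}=\liminf_{K\to\infty}\inf\Phi^K$.

*Proof.* For the frozen process, (5) and Property 1 give

$$\mathbb Ew_{k+1}\ge\delta(1-\rho)(1-\zeta)\,\mathbb EW(X,s_{t+k+1})+(1-\delta)(1-\rho)\,\mathbb Ew'_k-\rho\alpha\|X\|.$$

Sum over $0\le k\le K-2$, and substitute

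$$(1-\rho)\sum_{k=0}^{K-2}\mathbb Ew_k'=\sum_{k=0}^{K-2}\mathbb Ew_k-K\Upsilon(X)\Psi^K.$$

By (4), every weight is at most $(ND_{max}/\nu)\Upsilon(X)$. Dividing by $\delta K\Upsilon(X)$ and using (3) and (4), we get

$$\Phi^K\ge(1-\rho)(1-\zeta)-\frac{1-\delta}\delta\Psi^K-\frac{\sqrt N\rho\alpha}{\delta\nu}-o(1),$$

uniformly over initial conditions as $K\to\infty$. Hence the maximum in (8) is $\Phi^K+o(1)$. $\square$

**Lemma 5** (soft covering [16], [17, Lemma IV.1], specialized to $Q_c$). *Let $R'>m(c)$ and $M'=\lceil2^{NR'}\rceil$. Draw $y^1,\dots,y^{M'}$ independently from $\pi=\mathrm{Bernoulli}(p)^{\otimes N}$, and put $\hat\pi=\frac1{M'}\sum_jQ_c^{\otimes N}(y^j,\cdot)$. Then $\mathbb E\|\hat\pi-\pi\|_{TV}\to0$ as $N\to\infty$.*

**Lemma 6.** *Let $0<c<1$ and $\frac1N\log_2M_N\to R<m(c)$. For large $N$, every list $\mathcal L$ of at most $M_N$ sets of at most $pN$ links satisfies*

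$$\mathbb E_{s\sim\pi}\max_{S\in\mathcal L}|S\cap s|\le pNf(c).$$

*Proof.* We may assume that $\mathcal L$ is nonempty. Enlarge each set to exactly $n=\lfloor pN\rfloor$ links, and identify it with its indicator vector. For bits $y$ and $x$, write

$$\iota(y,x)=\log_2\frac{Q_c(y,x)}{p^x(1-p)^{1-x}}=e_0+e_1y+e_2x+e_3xy.$$

Here

$$e_3=\log_2\frac{Q_c(1,1)Q_c(0,0)}{Q_c(0,1)Q_c(1,0)}>0.$$

For each fixed vector $y$, we have $\mathbb E\,2^{\sum_l\iota(y_l,s_l)}=1$. Bounding a maximum by a sum and applying Jensen's inequality gives

$$e_0N+e_1n+e_2pN+e_3\,\mathbb E\max_{S\in\mathcal L}|S\cap s|=\mathbb E\max_{y\in\mathcal L}\sum_l\iota(y_l,s_l)\le\log_2M_N.$$

By the definition of mutual information, $m(c)=e_0+e_1p+e_2p+e_3pf(c)$. Subtracting $Nm(c)$, we obtain

$$e_3\Big(\mathbb E\max_{S\in\mathcal L}|S\cap s|-pNf(c)\Big)\le\log_2M_N-Nm(c)+|e_1|.$$

The right side is negative for large $N$. $\square$
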